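# The Space Needed for Rent-to-Buy in Hidden Markov Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnan, Long, and Vitter showed that when resource use times are bounded, independent, and identically distributed, $T$ rent-to-buy decisions can be made with regret $O(\sqrt{T\log T})$ in $O(\sqrt T)$ words of space. They named hidden Markov sources as the next case to understand. We determine the trade-off between space and worst-case regret for such sources, up to polylogarithmic factors and a constant in one exponent.

Fix $k\ge2$. Let the use times take polylogarithmically many values (at least of order $\log^2T$), and let them come from an unknown $k$-state edge-emitting hidden Markov source. Consider algorithms that keep $S$ bits between rounds, where $S$ lies between a sufficiently large power of $\log T$ and $T$. Up to polylogarithmic factors, the minimax regret against the best algorithm that knows the source is
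$$\frac{T}{\sqrt{S+T^{\Theta(1/k)}}}.$$
For $S\ge T^{\min\{1/2,\,4/k\}}$ it is $\widetilde\Theta(T/\sqrt S)$, so storing the recent history verbatim is essentially optimal. Already for two states, the rate of the independent case requires nearly linear space. Polylogarithmic space still gives regret $T^{1-\Theta(1/k)}$, with no mixing or rank assumption. The lower bounds are unconditional. The upper bounds concern space and not running time.

## 1 Introduction

In a *rent-to-buy* decision, a resource is needed for an unknown length of time. Renting costs one unit per unit of time, and a single payment of $c$ ends the rent. An algorithm chooses a *cutoff*, the time at which it stops renting and buys. The standard example is an idle disk, which can keep spinning or pay a fixed cost to spin down and later up again. A system faces this decision once in every idle period, so it can learn from earlier periods, but it has little memory to spare for learning.

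Krishnan, Long, and Vitter [KLV] studied use times drawn independently from an unknown bounded distribution. The obvious algorithm stores every past use time. They showed that $O(\sqrt t)$ words suffice to come within $O(\sqrt{\log t/t})$ of the optimal cost in round $t$. Workloads often have state, however, and [KLV] ends by turning to hidden Markov models, reporting results only for special types. The obvious algorithm extends to these models: over a small set of possible use times, the entire history gives total regret $\widetilde O(\sqrt T)$. In this paper we ask whether the history can again be replaced by a short summary.

We show that it cannot. With two states and $O(\log^2T)$ possible use times, an algorithm with $\widetilde O(\sqrt T)$ bits has worst-case regret $\widetilde\Omega(T^{3/4})$, and regret $\widetilde O(\sqrt T)$ requires $\widetilde\Omega(T)$ bits. With $k$ states, no use of $S\ge T^{4/k}$ bits is substantially better than filling them with recent use times. A threshold of this form is necessary, since counting short patterns gives regret $\widetilde O(T^{1-1/(8k)})$ in polylogarithmic space.

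A hard source must defeat two kinds of learner. One counts short patterns for a long time. The other waits for informative stretches of the input and stores summaries of them. Our sources make their useful information depend on a secret. A hidden counter removes almost all trace of the secret from short stretches, and a noncommutative computation on three states makes long stretches impossible to summarize.

### 1.1 Related Work

Karlin et al. [KMM] analyzed the single rent-to-buy decision and proposed the algorithm that stores all use times. Vitter and Krishnan [ViK] used finite-state sources, with the benchmark that we adopt, to study prefetching.

Sharan et al. [SKL] showed that short windows suffice to predict a hidden Markov source well on average. Han, Jiang, and Wu [HJW] obtained the optimal prediction risk without mixing assumptions, using the whole sample. Our algorithm Store runs their kind of predictor on blocks, and we claim no novelty for it. Our algorithm Count needs a quantitative form of the classical fact that words of length $2k-1$ determine a $k$-state source [Paz]. Our proof of that form uses a discounted seminorm, as in [BGP], and a comparison of two norms in the spirit of Bochi [Boc].

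Hard learning problems were embedded in hidden Markov models in [MoR, SKL, HJW]. Those computational lower bounds rest on hardness assumptions, and they use a growing number of states, time-varying transitions, or a polynomially large alphabet. Our bounds concern space and need none of these. Space–regret trade-offs are also known for prediction with expert advice [SWX, PeR], where the hard instances reveal a separate loss for every expert in every round.

Unconditional memory bounds for learning parities are due to Raz [Ra1]. They were extended to noisy parities by Garg et al. [GKL], and two recent preprints [LPN, SMT] return to the dependence on the noise. The stopping rules in our Lemma 1 are modeled on [Ra2, GRT], and the use of an extractor property follows [GRT, GKL]. That line of work draws independent examples of a fixed length. A source with a constant number of states cannot count out such examples, and this is the difficulty that our constructions address. Learning from random walks was studied in [BMO]. The connection between products in the group $S_3$ and sums of parities modulo 3 appears in [BST].

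Section 2 states our results. Section 3 develops the lemma behind both lower bounds, and Section 4 applies it. Section 5 gives the algorithms, and Section 6 concludes.

## 2 Definitions and Main Analytical Results

Use times lie in a known set $X\subset[0,M]$ of $n\ge2$ points, such as the ticks of a clock. The cost of cutoff $b$ on use time $x$ is
$$\mathrm{cost}_c(x,b)=\begin{cases}x&\text{if }x\le b,\\ b+c&\text{otherwise.}\end{cases}$$
Only cutoffs in $X\cup\{0\}$ need be considered, and all costs are at most $B=c+M$.

A *$k$-state source* consists of an initial distribution $\pi$ and nonnegative $k\times k$ matrices $(A_x)_{x\in X}$ whose sum is stochastic. From state $i$ it emits $x$ and moves to state $j$ with probability $A_x[i,j]$. The word $w=x_1\cdots x_t$ has probability $\pi A_w\mathbf 1$, where $A_w=A_{x_1}\cdots A_{x_t}$. This edge-emitting form includes state-emitting hidden Markov models and the sources of [ViK].

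An *$S$-bit algorithm* chooses each cutoff from its memory state, sees the use time, and then updates the state, which has at most $2^S$ values. It knows $X$, $c$, $k$, $T$, and the number of the round. Random bits and computation within a round are free. The benchmark OPT knows the source and all earlier use times, and chooses a cutoff of least conditional expected cost. The *regret* is the algorithm's expected cost over $T$ rounds minus that of OPT.

Constants may depend on $k$. A tilde hides powers of $\log T$. Put
$$\gamma_k=\frac12\quad(2\le k\le8),\qquad \gamma_k=\frac1{2\lfloor k/3\rfloor-2}\quad(k\ge9),$$
so that $\gamma_k\le\min\{1/2,4/k\}$. Our main result is the following lower bound.

**Theorem 1** *For each $k\ge2$ there is $a_k>0$ such that the following holds for all large enough $T$ and all integers $S\ge T^{\gamma_k}$. With $c=2$, there is a set $X\subset[1,3]$ of $O(\log^2T)$ points such that every $S$-bit algorithm has regret at least*
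$$\frac{a_kT}{\sqrt S\,\log^3T}$$
*on some $k$-state source over $X$.*

The hard sources depend on $T$ and $S$. Theorem 1 makes no claim about one fixed source as $T\to\infty$, or about sets $X$ of constant size.

**Theorem 2** *Fix $k$. For every $X$, $c$, and $T\ge2$, the following hold on all $k$-state sources over $X$.*

*(a) For $\lceil\log_2n\rceil\le S\le T$, algorithm Store uses $S$ bits and has regret $O\big(BT\sqrt{n\log n\log T/S}\big)$.*

*(b) Algorithm Count uses $O(n^{2k-1}\log T)$ bits and has regret $O\big(Bn^{2k-1}T^{1-1/(8k)}\log^{3/2}T\big)$.*

An algorithm with less space is also an algorithm with more space, so the two theorems combine as follows.

**Corollary 1** *Fix $k\ge2$, $c=2$, and a large enough constant $C$. Let $C\log^2T\le n\le\log^{O(1)}T$ and $Cn^{2k-1}\log T\le S\le T$. For the worst set $X\subset[1,3]$ of at most $n$ points, the minimax regret of $S$-bit algorithms on $k$-state sources is*
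$$\widetilde\Omega\left(\frac T{\sqrt{S+T^{\gamma_k}}}\right)\qquad\text{and}\qquad\widetilde O\left(\frac T{\sqrt{S+T^{1/(4k)}}}\right).$$
*In particular, it is $\widetilde\Theta(T/\sqrt S)$ when $S\ge T^{\gamma_k}$.*

We use one standard inequality several times. Suppose that the use time in round $t$ has conditional law $p_t$, and that we choose the best cutoff for a forecast $q_t$. The expected excess cost in that round is at most $B\|p_t-q_t\|_1$. By the Pinsker and Cauchy–Schwarz inequalities, the expected excess over $L$ rounds is at most
$$B\Big(2L\sum_{t\le L}\mathbf E\,\mathrm{KL}(p_t\|q_t)\Big)^{1/2}.\tag{1}$$
The sum in (1) is the *redundancy* of the forecasts. Theorem 1 and (1) bound it from below, and Section 5.1 bounds it from above. This gives a consequence for sequential data compression.

**Corollary 2** *In the setting of Corollary 1, with $T^{\gamma_k}\le S\le T$, the minimax redundancy of $S$-bit forecasters over $T$ rounds is $\widetilde\Theta(T/S)$.*

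## 3 The Main Idea: Hiding a Secret from a Small Memory

In Sections 3 and 4, $T$ is large in terms of $k$, and $c=2$.

### 3.1 Two Cutoffs and a Secret

Write a use time in $[1,3]$ as $x=2-y$. A cutoff below 1 costs at least 2, and any other cutoff costs at least $x$. We may therefore assume that the algorithm uses only cutoff 0, written $h=-1$, and cutoff 3, written $h=+1$. The cost is then $2-(1+h)y/2$. If $y$ has conditional mean $\mu$ given the past, the conditional regret in the round is
$$(|\mu|-h\mu)/2\ \ge\ 0.\tag{2}$$

Set
$$\lambda=\lceil\log_2T\rceil,\qquad R=400\lambda,\qquad m=R\lambda,\qquad \ell=(m+1)^2.$$
Our sources are indexed by a uniformly random *secret* $z\in Z=\mathbb F_2^m$. It is enough to bound the regret averaged over $z$. For functions on $Z$ we write $\langle f,g\rangle=\operatorname{avg}_zf(z)g(z)$ and $\|f\|^2=\langle f,f\rangle$. For $\zeta\in\mathbb F_2^m$, let $\chi_z(\zeta)=(-1)^{z\cdot\zeta}$.

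Let $e_1,\dots,e_m$ be the unit vectors and let $e_0=0$. A step of *the walk* on $\mathbb F_2^m$ adds $e_a$, with $a$ uniform in $\{0,\dots,m\}$. Its nontrivial eigenvalues have modulus at most $1-2/(m+1)$, and $2^me^{-2(m+1)}\le1/2$. Hence, from any starting point and for every $\zeta$,
$$2^{-m-1}\le\Pr(\text{the walk is at }\zeta\text{ after }t\text{ steps})\le2^{-m+1}\qquad(t\ge\ell).\tag{3}$$

### 3.2 What the Memory Reveals

Consider a deterministic learner with a finite state set $V$. It reads samples $s_1,\dots,s_N$, where $N\le T$, and its state $v_t$ is a function of $(t,v_{t-1},s_t)$. Under a *reference law* $P_0$ the samples are independent. Under the law $P_z$ for secret $z$, the first $t$ samples have density
$$\Lambda_t(z)=\prod_{u\le t}(1+\xi_u(z))$$
with respect to $P_0$. Here $\xi_u(z)\ge-1$ is a bounded function of $(v_{u-1},s_u,z)$ whose conditional mean under $P_0$, given the earlier samples, is zero. The subscript 0 always refers to the reference law.

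Fix a lag $D\ge1$ and put $t^\circ=\max\{t-D,0\}$. Call random functions $W_t:Z\to[0,T^2]$ *weights* if $W_t$ is determined by $s_1,\dots,s_t$ and $\|W_t\|\le2$. Given weights, define
$$Y=\sum_{t=1}^NW_{t^\circ}\,\xi_t\prod_{t^\circ<u<t}(1+\xi_u).\tag{4}$$

Informally, $Y$ is all the evidence about $z$ that the samples contain, and it may be very large. The memory can only select one of about $|V|$ directions in which to measure it.

**Lemma 1** *Suppose that $\mathbf E_0\max_{g\in\mathcal G}\langle Y,g\rangle\le\eta$ for all weights and all fixed sets $\mathcal G$ of at most $(N+1)|V|$ unit vectors. Then for every $\psi:V\times Z\to[0,1]$,*
$$\operatorname{avg}_z\mathbf E_z\,\psi(v_N,z)\le\operatorname{avg}_z\mathbf E_0\,\psi(v_N,z)+2\eta+4/T.$$

*Proof:* We define by induction a time at which the analysis *halts*, and indicators $I_t(z)$ that $z$ is *alive*. Put $I_0=W_0=1$. If there has been no halt before time $t$, let
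$$U_t(z)=\mathbf E_0\big[\Lambda_t(z)I_{t-1}(z)\ \big|\ v_t,\ \text{no halt before }t\big].$$
If $\|U_t\|>2$, halt at time $t$, and set $I_u=W_u=0$ for all $u\ge t$. Otherwise set
$$I_t=I_{t-1}\mathbf 1\{U_t\le T^2\},\qquad W_t=U_t\mathbf 1\{U_t\le T^2\},$$
and say that $z$ is *dropped* at time $t$ if $I_{t-1}(z)=1$ and $I_t(z)=0$.

The $W_t$ are weights. Let $o_t=(u,v_u)$, where $u$ is the smaller of $t$ and the halting time. Then $o_t$ is a function of $(o_{t-1},s_t)$, it determines whether a halt has occurred, and
$$W_t=\mathbf E_0[\Lambda_tI_t\mid o_t].\tag{5}$$

The product $\Lambda^*(z)=\prod_{t\le N}(1+I_{t^\circ}(z)\xi_t(z))$ is the density of a probability law $P_z^*$. Its partial products form a $P_0$-martingale, which equals $\Lambda_t(z)$ at time $t$ whenever $I_{t-1}(z)=1$. Since $I_t$ is nonincreasing in $t$, telescoping gives
$$\Lambda^*-1=\sum_tI_{t^\circ}\Lambda_{t^\circ}\,\xi_t\prod_{t^\circ<u<t}(1+\xi_u).$$

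Let $F=\mathbf E_0[\Lambda^*\mid o_N]-1$, and let $g=F/\|F\|$, or a fixed unit vector if $F=0$. As a function of $o_N$, the vector $g$ takes at most $(N+1)|V|$ values. Consider the $t$th term of the last sum. It vanishes if there is a halt by time $t^\circ$. Otherwise $g$ and the factors $\xi_u$ with $u>t^\circ$ are functions of $o_{t^\circ}$ and the later samples, and those samples are independent of the first $t^\circ$. By (5), we may replace $I_{t^\circ}\Lambda_{t^\circ}$ with $W_{t^\circ}$ inside the expectation. Thus
$$\mathbf E_0\|F\|=\mathbf E_0\langle\Lambda^*-1,g\rangle=\mathbf E_0\langle Y,g\rangle\le\eta.\tag{6}$$

Next we bound the two kinds of failure. A value of $o_N$ that records a halt at time $t$ defines an event determined by the first $t$ samples. On that event, the martingale property gives
$$1+F\ge\mathbf E_0[\Lambda^*I_{t-1}\mid o_N]=U_t\ge0,$$
so $\|F\|>1$. By (6), $P_0(\text{halt})\le\eta$. Also,
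$$\operatorname{avg}_zP_z^*(z\text{ is dropped at }t)=\mathbf E_0\Big[\mathbf 1\{\text{no halt by }t\}\operatorname{avg}_zU_t\mathbf 1\{U_t>T^2\}\Big]\le4/T^2.$$

Let $\psi'(o_N,z)$ equal 1 after a halt and $\psi(v_N,z)$ otherwise. The laws $P_z$ and $P_z^*$ agree on the event $I_N(z)=1$, so
$$\mathbf E_z\psi\le1-\mathbf E_z^*[(1-\psi)I_N]\le\mathbf E_z^*\psi'+P_z^*(z\text{ is dropped}).$$
The last term averages to at most $4/T$. Finally,
$$\operatorname{avg}_z\mathbf E_z^*\psi'=\mathbf E_0\langle1+F,\psi'\rangle\le\operatorname{avg}_z\mathbf E_0\psi+P_0(\text{halt})+\mathbf E_0\|F\|,$$
which completes the proof. □

The values of $\eta$ that we obtain do not depend on the learner's update rule. We can therefore apply Lemma 1 to a randomized learner by fixing its coins and then averaging over them.

## 4 Hardness of the Sources

Section 4.1 proves Theorem 1 for $S\ge\sqrt T$. Sections 4.2–4.4 prove it in the remaining case, where $k\ge9$ and $T^{\gamma_k}\le S<\sqrt T$.

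### 4.1 A Source with Two States

Let $D=\ell+1$ and $\delta=1/(100\sqrt{DS})$. The state is a sign $\sigma$, initially $+1$. In round $t$ the source draws $a_t$ uniformly from $\{0,\dots,m\}$, and independently a sign $\epsilon_t$ of mean $\delta\sigma$. It emits $y_t=\epsilon_t(1-a_t/(2m))$, which determines both draws, and multiplies $\sigma$ by $\chi_z(e_{a_t})$.

The state after round $t$ is $\chi_z(\zeta_t)$, where $\zeta_t=e_{a_1}+\dots+e_{a_t}$. By (2), the regret in round $t+1$ is $\frac34\delta\Pr(h_{t+1}\ne\chi_z(\zeta_t))$.

**Lemma 2** *If $S\ge\sqrt T$, every $S$-bit algorithm has average regret $\Omega(T/(\sqrt S\log^2T))$ on these sources.*

*Proof:* We apply Lemma 1 with samples $(a_t,\epsilon_t)$, uniform under $P_0$. The learner's state is the algorithm's memory together with $\zeta_t$, and $\xi_t(z)=\delta\epsilon_t\chi_z(\zeta_{t-1})$. Since $|V|\le2^{S+m}$, we have $\ln|\mathcal G|\le S$.

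Put $\phi_t(z)=W_{t^\circ}(z)\chi_z(\zeta_{t-1})$, and write (4) as
$$Y=\delta\sum_t\epsilon_t\phi_t+Y'.$$
The product in (4) is within $2\delta D$ of 1. So $Y'$ is a sum of martingale differences of norm at most $4\delta^2D$, and
$$\mathbf E_0\|Y'\|\le4\delta^2D\sqrt T\le0.0004.$$

The $\phi_t$ are nearly orthogonal. For $u\le t-D$, the number $\langle\phi_t,\phi_u\rangle$ is the Fourier coefficient of $W_{t^\circ}\phi_u$ at $\zeta_{t-1}$. That function is known at time $t^\circ$ and has norm at most $2T^2$. By (3) and Parseval's identity,
$$\mathbf E_0\langle\phi_t,\phi_u\rangle^2\le8T^42^{-m}.$$
Let $\rho$ be the first $t$ for which one of these inner products exceeds $1/T$ in absolute value. Then $P_0(\rho\le N)\le8T^82^{-m}\le T^{-2}$.

The Gram matrix of $(\phi_t)_{t<\rho}$ has absolute row sums at most $4(2D-1)+1\le8D$. Hence $\sum_{t<\rho}\langle\phi_t,g\rangle^2\le8D$ for every unit vector $g$. Both $\phi_t$ and the event $t<\rho$ are known before $\epsilon_t$ is drawn, so for fixed $g$ and all $\theta$,
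$$\mathbf E_0\exp\Big(\theta\sum_{t<\rho}\epsilon_t\langle\phi_t,g\rangle\Big)\le e^{4D\theta^2}.$$
The expected maximum of this sum over $\mathcal G$ is therefore at most $4\sqrt{DS}$. Altogether we may take
$$\eta=4\delta\sqrt{DS}+2\delta/T+0.0004\le0.05.$$

Let $\psi$ indicate that $h_{N+1}=\chi_z(\zeta_N)$. Its average over $z$ is $1/2$ unless $\zeta_N=0$. For $\ell\le N<T$, (3) and Lemma 1 show that the algorithm is correct with probability at most $1/2+2^{-m}+0.1+4/T\le3/4$. The regret is at least $\frac3{16}\delta(T-\ell)$, and $D=O(\log^4T)$. □

The term $Y'$ records correlations between nearby rounds, which a learner can count. It is the reason that this source needs $S\ge\sqrt T$.

### 4.2 A Source with a Hidden Counter

Now let $k\ge9$ and $r=\lfloor k/3\rfloor-2$, so that $S^{2r+2}\ge T$ and $S<\sqrt T$. Put
$$\alpha=3^{-r},\qquad C=180/\alpha,\qquad L_0=16R\ell\lambda+1,\qquad\tau=CL_0S,\qquad\delta=\frac{\alpha}{6\sqrt\tau}.$$
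Note that $\tau=O(S\log^6T)=o(T)$.

Identify $\mathbb F_3$ with $\{-1,0,1\}$. The source emits three kinds of symbol:

- *answers* $y=\pm1$;
- a *marker* $y=0$;
- *query letters* $(a,b)\in\{0,\dots,m\}\times\mathbb F_3$, encoded as distinct values of $y$ in $(0,1)$.

It has $3r+6\le k$ states, and starts in the query state $(0,0)$.

- **Query state $(j,u)$, with $0\le j\le r$ and $u\in\mathbb F_3$.** With probability $1/\tau$, emit the marker and enter an answer state $\sigma$, where $\sigma=u$ if $j=r$ and $\sigma$ is uniform if $j<r$. Otherwise emit a uniform letter $(a,b)$, replace $u$ by $\chi_z(e_a)u+b$, and independently with probability $1/\tau$ replace $j$ by $\min\{j+1,r\}$.
- **Answer state $\sigma\in\mathbb F_3$.** With probability $1/\tau$, emit the marker and return to $(0,0)$. Otherwise emit an answer of mean $\delta\sigma$ and stay.

Given $z$, the output consists of independent *cycles* of mean length $2\tau$. If the query of a cycle is $w=(a_1,b_1)\cdots(a_L,b_L)$, the final value of $u$ is
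$$f_z(w)=\sum_{t=1}^Lb_t\,\chi_z(\zeta'_t)\in\mathbb F_3,\qquad\zeta'_t=e_{a_{t+1}}+\dots+e_{a_L}.$$
Given $w$, the counter has reached $r$ with probability
$$\beta_L=\Pr(\mathrm{Bin}(L,1/\tau)\ge r)\le\min\{1,(L/\tau)^r\}.$$

We treat the pair $(w,\sigma)$ of each cycle as one sample. Under the reference law, $w$ has the same distribution and $\sigma$ is uniform and independent of it. With $\omega=e^{2\pi i/3}$, we get
$$\xi(z)=\beta_L\big(3\cdot\mathbf 1\{\sigma=f_z(w)\}-1\big)=2\beta_L\operatorname{Re}\omega^{f_z(w)-\sigma}.\tag{7}$$

### 4.3 Guarantees about Long Queries

The next lemma says that a random query is correlated with a given function of the secret only with probability exponentially small in its length, up to polylogarithmic factors. This holds even when the query is far longer than the secret. The corresponding statement for an ordinary parity is false, since the query would then have an $m$-bit summary.

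**Lemma 3** *Let $Q$ be a power of two with $16\le Q\le2^\lambda$, and let $w$ be a uniform query of length $L\ge4R\ell Q+1$. For every $\phi:Z\to\mathbb R$ with $\|\phi\|\le1$,*
$$\Pr_w\Big(\big|\operatorname{avg}_z\phi(z)\,\omega^{f_z(w)}\big|>T^{-4}\Big)\le4^{-Q}.$$

To prove it, we first show that a random sum of characters is very unlikely to be sparse modulo 3.

**Lemma 4** *Let $Q$ be as above and let $p=10Q$. Fix signs $\epsilon_1,\dots,\epsilon_p$, and let $z_1,\dots,z_p$ be independent and uniform in $Z$. Define $H(\zeta)=\sum_j\epsilon_j\chi_{z_j}(\zeta)\in\mathbb F_3$. The probability that $H$ is nonzero on less than a tenth of $\mathbb F_2^m$ is at most $2^{10Q-RQ/4}$.*

*Proof:* For any $K$, the number of vectors in $\mathbb F_3^K$ with at most $K/10$ nonzero entries is at most
$$18^{K/10}(1+2/18)^K\le(3/2)^K.\tag{8}$$

Let $E_1,\dots,E_R$ be subspaces spanned by disjoint sets of $\log_2Q$ coordinates. Suppose that $H$ is sparse. By averaging, there is a point $\zeta^*$ such that at most a tenth of the $RQ$ values $H(\zeta^*+\zeta)$, for $i\le R$ and $\zeta\in E_i$, are nonzero. These are the values of the functions
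$$H_i(\zeta)=\sum_j\epsilon'_j\chi_{z_j}(\zeta)\quad(\zeta\in E_i),\qquad\text{where }\epsilon'_j=\epsilon_j\chi_{z_j}(\zeta^*).$$
The same signs $\epsilon'$ serve for all $i$. We take a union bound over their $2^p$ values. For fixed $\epsilon'$, the functions $H_1,\dots,H_R$ depend on disjoint coordinates of the $z_j$, and so are independent.

Each $z_j$ restricts to a uniformly random one of the $Q$ characters of $E_i$. These characters are linearly independent over $\mathbb F_3$, because the square of the Walsh–Hadamard matrix is $Q$ times the identity. So $H_i$ determines the signed count modulo 3 of the $z_j$ falling on each character. By Fourier inversion on $\mathbb F_3^Q$, any particular vector of counts has probability at most
$$\operatorname{avg}_{\theta\in\mathbb F_3^Q}\Big|\frac1Q\sum_{l=1}^Q\omega^{\theta_l}\Big|^p.$$

By (8), at most a fraction $3\cdot2^{-Q}$ of the $\theta$ take one value in nine tenths or more of their entries. For any other $\theta$, let $q_0,q_1,q_2$ be the frequencies of the three values. The squared modulus is $(3\sum q_l^2-1)/2\le0.85$. The average is therefore at most $3\cdot2^{-Q}+0.85^{5Q}\le4\cdot2^{-Q}$.

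Using (8) with $K=RQ$, the probability in the lemma is at most
$$2^p(3/2)^{RQ}(4\cdot2^{-Q})^R\le2^{10Q-RQ/4},$$
since $4(3/4)^Q\le2^{-Q/4}$ for $Q\ge16$. □

*Proof of Lemma 3:* We bound the moment of order $p=10Q$. Take half of the signs $\epsilon_j$ to be $+1$ and half to be $-1$. Expanding the moment and averaging over $b_1,\dots,b_L$ gives
$$\mathbf E_w\big|\operatorname{avg}_z\phi(z)\omega^{f_z(w)}\big|^p=\mathbf E_{z_1,\dots,z_p}\Big[\kappa\prod_j\phi(z_j)\Big],$$
where $\kappa$ is the probability over $a_1,\dots,a_L$ that $H(\zeta'_t)=0$ for all $t$. By Cauchy–Schwarz and $0\le\kappa\le1$, the moment is at most $(\mathbf E\kappa)^{1/2}$.

The sequence $\zeta'_L,\dots,\zeta'_1$ consists of $L-1$ steps of the walk. If $H$ is nonzero on at least a tenth of the points, then by (3) each stretch of $\ell$ steps ends at such a point with conditional probability at least $1/20$. In that case $\kappa\le0.95^{4RQ}\le2^{-RQ/4}$.

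With Lemma 4, we get $\mathbf E\kappa\le2^{10Q+1-RQ/4}$, so the moment is at most $2^{6Q-50\lambda Q}$. Since $T^{4p}\le2^{40\lambda Q}$, Markov's inequality bounds the probability by $2^{6Q-10\lambda Q}\le4^{-Q}$. □

### 4.4 Regret on the Source with a Hidden Counter

An $S$-bit algorithm defines a learner on the samples $(w,\sigma)$. The learner's state after sample $i$ consists of $\sigma_i$, the algorithm's memory just before the answer rounds of cycle $i$, and the number of elapsed rounds, capped at $T$. To process the next sample, it simulates those answer rounds with independent coins, and then feeds the next query and marker to the algorithm. After round $T$ we let the algorithm play $h=+1$. Thus $|V|\le3(T+1)2^S$.

**Lemma 5** *For this learner, with $D=1$ and $N\le T/\tau$, the hypothesis of Lemma 1 holds with $\eta=\alpha/30$.*

*Proof:* Here $Y=\sum_iW_{i-1}\xi_i$, and $\ln|\mathcal G|+2\le S$. We split the sum by the length $L$ of the query.

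*Short queries ($L<L_0$).* These terms are martingale differences under $P_0$. Each has norm at most $4(L_0/\tau)^r$ and is present with probability at most $L_0/\tau$. The expected norm of their sum is at most
$$4\sqrt{(T/\tau)(L_0/\tau)^{2r+1}}\le4\sqrt{T/(CS)^{2r+2}}\le4/C.$$

*Long queries ($L\ge L_0$).* Fix a unit vector $g$. Let $G_i=|\langle W_{i-1}\xi_i,g\rangle|$ if query $i$ is long, and $G_i=0$ otherwise. Condition on the earlier samples and on $L\ge L_0$. Let $Q$ be the largest power of two with $4R\ell Q+1\le\min\{L,\tau\}$. Then $2\lambda\le Q\le T$ and $\beta_L\le8R\ell Q/\tau$.

Put $\theta=\tau/(32R\ell)$. By (7), we always have $\theta G_i\le4\theta\beta_L\le Q$. Lemma 3, applied to $\phi=W_{i-1}g/T^2$, shows that $G_i\le2T^{-2}$ except with probability $4^{-Q}$. Therefore the conditional expectation of $e^{\theta G_i}$ is at most
$$e^{2\theta/T^2}+(e/4)^{Q}\le1+2/T.$$
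It follows that $\mathbf E_0\exp(\theta\sum_iG_i)\le e^2$, and so
$$\mathbf E_0\max_{g\in\mathcal G}\sum_iG_i\le\frac{\ln|\mathcal G|+2}\theta\le\frac2C.$$
The two parts add up to $6/C=\alpha/30$. □

*Proof of Theorem 1:* Lemma 2 covers $S\ge\sqrt T$. In the remaining case we use the source with the hidden counter. Let $N=\lfloor\alpha T/(96\tau)\rfloor$. Call a round *counted* if it is among the first $\tau$ rounds spent in the answer state in one of the first $N$ cycles. The past use times determine whether a round is counted.

Fix a cycle $i\le N$ and a position $q\le\tau$. Let $h$ be the algorithm's action in the $q$th answer round, given that the previous $q-1$ answer rounds produced no marker.

Under the reference law, $\sigma_i$ is uniform and independent of the memory and round number at the start of the answer rounds. Given $\sigma_i$, the previous answers have divergence at most $\tau\delta^2$ from uniform signs. Pinsker's inequality gives
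$$\mathbf E_0[h\sigma_i]=\tfrac13\big(\mathbf E_0[h\mid\sigma_i=1]-\mathbf E_0[h\mid\sigma_i=-1]\big)\le\tfrac23\sqrt{2\tau\delta^2}\le\alpha/6.$$
Apply Lemmas 1 and 5 to the first $i$ samples, with $\psi=(1+\mathbf E[h\sigma_i\mid v_i])/2$. This yields
$$\operatorname{avg}_z\mathbf E_z[h\sigma_i]\le\alpha/6+4\eta+8/T\le\alpha/3.$$

A player who knows $z$ can use $h^*=-1$ when $f_z(w_i)=-1$, and $h^*=+1$ otherwise. The value $f_z(w)$ is uniform for each length $L\ge1$, and $\beta_0=0$. Hence
$$\mathbf E_z[h^*\sigma_i]=\frac23\,\mathbf E\beta_L=\frac23\left(\frac{1-1/\tau}{2-1/\tau}\right)^r\ge\frac{2\alpha}3.$$

Position $q$ is reached and produces an answer with probability $(1-1/\tau)^q\ge1/4$, independently of the samples. Since OPT is at least as good as $h^*$, this position contributes expected regret at least $\frac12\cdot\frac14\cdot\delta\cdot\frac\alpha3$. The counted rounds together contribute at least $N\tau\delta\alpha/24$.

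Some counted rounds may fall after round $T$. By Markov's inequality, the first $N$ cycles last more than $T$ rounds with probability at most $2\tau N/T\le\alpha/48$. Each counted round has conditional regret at most $\delta$, so the late rounds contribute at most $N\tau\delta\alpha/48$. Uncounted rounds have nonnegative regret by (2). The regret is therefore at least
$$N\tau\delta\alpha/48=\Omega(T/\sqrt\tau)=\Omega\big(T/(\sqrt S\log^3T)\big).\qquad\square$$

Taking pairs of consecutive states as the new states converts our two sources into state-emitting hidden Markov models, with 4 and at most $9k$ states respectively.

## 5 Getting the Upper Bounds

In this section we prove Theorem 2. Both algorithms divide the rounds into blocks. Within a block we compare them with an *informed* player, who knows the source and the hidden state at the start of the block. By the Markov property, the informed player's expected cost is at most that of OPT. The same holds for logarithmic loss.

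### 5.1 Algorithm Store

Store uses blocks of length $L=\lfloor S/\lceil\log_2n\rceil\rfloor$ and keeps the use times of the current block.

As in [HJW], define a law on hidden paths and outputs by choosing the first state uniformly and then predicting each pair (use time, next state) by Laplace's add-one rule, with separate counts for each current state. Store chooses the best cutoff for the conditional forecasts of the output marginal of this law.

*Proof of Theorem 2(a):* On an alphabet of size $kn$, Laplace's rule gives any string of length at most $L$ at least $(L+1)^{-kn}$ times its probability under any i.i.d. law. Multiplying over states and summing over hidden paths, the redundancy in a block is at most $\ln k+k^2n\ln(L+1)$, from any starting state.

Applying (1) to each of the $\lceil T/L\rceil$ blocks gives the regret bound. Summing the redundancies gives the upper bound in Corollary 2. □

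### 5.2 Short Words Control Long Words

For a source $P$, write $P^{(t)}$ for the law of its first $t$ outputs.

**Lemma 6** *There is a constant $C_k$ such that any two $k$-state sources $P,P'$ over any finite set satisfy, for all $t\ge1$,*
$$\|P^{(t)}-P'^{(t)}\|_1\le C_k\,t^{2k-1}\,\|P^{(2k-1)}-P'^{(2k-1)}\|_1.$$

For a family $A=(A_x)$ of real $d\times d$ matrices and a norm $\nu$ on row vectors, write
$$\|A^t\|_\nu=\max_{\nu(v)=1}\sum_{|w|=t}\nu(vA_w).$$
This quantity is submultiplicative. Expanding a product shows that if $\|A^j\|_\nu\le K$ for $0\le j\le t$ and $\|E\|_\nu\le1/(2Kt)$, then
$$\|(A\pm E)^j\|_\nu\le\sum_i\binom jiK^{i+1}(2Kt)^{-i}\le2K\qquad(j\le t).\tag{9}$$

**Lemma 7** *Suppose that $\|A\|_{\nu_0}\le1$ for some norm $\nu_0$, and that $\|A\|_\nu\le\theta$, where $\theta\ge1$. Then $\|A^t\|_\nu\le K_d(\theta t)^{d-1}$ for all $t\ge1$, where $K_d\ge1$ depends only on $d$.*

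*Proof:* By John's theorem and simultaneous diagonalization of two quadratic forms, there is a basis in which, up to factors depending only on $d$, the norm $\nu$ is $\sum_i|v_i|$ and the norm $\nu_0$ is $\sum_i\sigma_i|v_i|$, with $\sigma_1\ge\dots\ge\sigma_d>0$. For a weighted norm of this kind,
$$\|A^j\|_\sigma=\max_i\sum_{|w|=j}\sum_l|A_w[i,l]|\,\sigma_l/\sigma_i.\tag{10}$$
For some $K\ge1$ depending only on $d$, we have $\sum_x|A_x[i,l]|\le K\theta$ for all $i,l$, and $\|A^j\|_\sigma\le K$ for all $j$.

Let $G=4dK^2\theta t$. Divide the indices into consecutive groups by cutting wherever $\sigma_i/\sigma_{i+1}>G$. Define new weights by $\sigma'_d=1$ and $\sigma'_i/\sigma'_{i+1}=\min\{G,\sigma_i/\sigma_{i+1}\}$.

Let $E$ keep the entries $[i,l]$ of $A$ for which $i$ is in an earlier group than $l$. By (10), both $\|E\|_\sigma$ and $\|E\|_{\sigma'}$ are at most $dK\theta/G=1/(4Kt)$. By (9), $\|(A-E)^j\|_\sigma\le2K$ for $j\le t$.

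Products of the matrices $A_x-E_x$ are block triangular. At every position $[i,l]$ where they can be nonzero, $\sigma'_l/\sigma'_i\le\sigma_l/\sigma_i$. So (10) gives $\|(A-E)^j\|_{\sigma'}\le2K$, and a second use of (9) gives $\|A^t\|_{\sigma'}\le4K$. All the weights $\sigma'_i$ lie in $[1,G^{d-1}]$, and the lemma follows. □

*Proof of Lemma 6:* Let $d=2k$, and let $A$ be the direct sum of the two matrix families. Then $\|A\|_{\nu_0}\le1$ for the $\ell_1$ norm $\nu_0$. Put $\Delta_j(v)=\sum_{|w|=j}|vA_w\mathbf 1|$, which is at most $\|v\|_1$. For $\theta=2K_dd^{d-1}$ and $\varepsilon>0$, define the norm
$$\nu(v)=\sum_{j\ge0}\theta^{-j}\Delta_j(v)+\varepsilon\|v\|_1.$$
Since $\sum_x\Delta_j(vA_x)=\Delta_{j+1}(v)$, we have $\|A\|_\nu\le\theta$. By Lemma 7,
$$\sum_{j\ge d}\theta^{-j}\Delta_j(v)\le\theta^{-d}\|A^d\|_\nu\,\nu(v)\le\nu(v)/2.$$
Hence $\nu(v)\le4\max_{j<d}\Delta_j(v)+2\varepsilon\|v\|_1$. Lemma 7 also gives
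$$\Delta_t(v)\le\|A^t\|_\nu\,\nu(v)\le K_d(\theta t)^{d-1}\nu(v).$$

Let $\varepsilon\to0$ and take $v=(\pi,-\pi')$. Then $\Delta_j(v)=\|P^{(j)}-P'^{(j)}\|_1$, which is nondecreasing in $j$. □

### 5.3 Algorithm Count

We may assume that $T$ is large and $n\le T$, since otherwise the regret bound is trivial. Count uses blocks of length $L=\lceil T^{1/(4k)}\rceil\ge2k-1$. For each word of length $2k-1$, it counts the blocks that began with that word.

After $j\ge1$ blocks, let $\hat p_j$ be the resulting empirical distribution. Among the $k$-state sources whose parameters are all multiples of $1/T$, Count finds a source $\hat P_j$ minimizing $\|\hat P_j^{(2k-1)}-\hat p_j\|_1$. In block $j+1$ it plays the cutoffs that are optimal for $\hat P_j$, started afresh. It uses cutoff 0 in the first block, and after any prefix to which $\hat P_j$ gives probability zero.

Count keeps the forward vector of $\hat P_j$ in floating point, with $O(\log T)$ bits for each mantissa and exponent. Updating it takes only sums and products of nonnegative numbers, so the relative error stays below $1/T$ throughout a block. Together with the counters and the parameters of $\hat P_j$, this takes $O(n^{2k-1}\log T)$ bits.

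*Proof of Theorem 2(b):* Let $J=\lceil T/L\rceil$, and let $i_j$ be the hidden state at the start of block $j$. Let $\hat\pi_j$ be the empirical distribution of $i_1,\dots,i_j$, and let $\bar P_j$ be the true source started from $\hat\pi_j$.

Each coordinate of $j(\hat p_j-\bar P_j^{(2k-1)})$ is a sum of $j$ martingale differences bounded by 1. By Azuma's inequality, with probability at least $1-1/T$,
$$\|\hat p_j-\bar P_j^{(2k-1)}\|_1=O\big(n^{2k-1}\sqrt{\log T/j}\big)\qquad\text{for all }j\le J.$$
Call this the good event. Rounding the parameters of $\bar P_j$ to the grid changes its law on short words by $O(n/T)$. So on the good event, the choice of $\hat P_j$ and Lemma 6 give
$$\|\hat P_j^{(L)}-\bar P_j^{(L)}\|_1=O\big((nL)^{2k-1}\sqrt{\log T/j}\big).\tag{11}$$

Let $\mathcal E_j(i)\in[0,BL]$ be the expected excess cost, over the informed player, of the policy for block $j+1$ when it is run from state $i$.

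Under $\bar P_j$, the starting state carries at most $\ln k$ nats of information about the block. By (1), the optimal policy for $\bar P_j$ therefore exceeds the informed player's cost by at most $B\sqrt{2L\ln k}$; this is the observation used in [SKL]. Replacing $\bar P_j$ with $\hat P_j$ costs at most $BL$ times the distance in (11), and floating point costs $O(BL/T)$. On the good event, for all $j\le J$,
$$j\sum_i\hat\pi_j(i)\,\mathcal E_j(i)\le\Gamma,\qquad\text{where }\ \Gamma=O\Big(BJ\sqrt L+BL(nL)^{2k-1}\sqrt{J\log T}\Big).$$
Our choice of $L$ makes $\Gamma=O\big(Bn^{2k-1}T^{1-1/(8k)}\sqrt{\log T}\big)$.

It remains to pass from past starting states to the next one, without assuming that the source mixes. If $i_{j+1}$ has occurred $q\ge1$ times among $i_1,\dots,i_j$, then $\mathcal E_j(i_{j+1})\le\Gamma/q$, because every term of the sum is nonnegative. Each pair consisting of a state and a value of $q$ arises at most once. So on the good event,
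$$\sum_j\mathcal E_j(i_{j+1})\le kBL+k\Gamma(1+\ln J).$$
The complement of the good event adds $O(B)$ to the expectation of this sum. The regret is at most that expectation plus $2BL$ for the first and last blocks. □

## 6 Conclusions

For independent use times, a short summary of the past is essentially as useful as the past itself. We have shown that in the worst case this fails as soon as the source has two states. With $k$ states and polylogarithmically many use times, counting short words gives regret $T^{1-\Theta(1/k)}$ in polylogarithmic space. Beyond $T^{\Theta(1/k)}$ bits, the best use of further space is to store the input.

Three questions remain open:

1. The exponent at which storing takes over lies between $1/(4k)$ and $\gamma_k\sim3/(2k)$. We do not know its exact value.
2. Our lower bounds need order $\log^2T$ distinct use times. For a constant number, regret $\widetilde O(\sqrt T)$ in polylogarithmic space may be possible.
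3. Algorithm Count fits its model by exhaustive search. A practical version would need a fast fitting procedure.
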